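# Hybrid multi-observer with guarantees on the true estimation error under bounded disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri, Postoyan, Astolfi, Nešić and Andrieu improve a nominal input-to-state stable observer in terms of a cost built on output errors. They leave open whether a guarantee can be given for the state estimation error. We give one, for a new hybrid multi-observer that exploits known bounds on the uncertainty and makes no statistical assumption. Input-to-state stability is preserved. If the signals are bounded and the nominal error eventually lies in the set used for the design, then the integral of the squared state error never exceeds the nominal one by more than a constant, which can be made arbitrarily small. If the nominal error dynamics are linear up to a bounded remainder, one explicit mode strictly reduces the mean square error, provided the filtered output injection persistently leaves the set of remainders. Finally, consider compact uncertainty sets, convex velocity sets and a compact shift-invariant class of continuous data. There, a large enough polynomial bank comes arbitrarily close to the largest long-run improvement that any causal estimator can guarantee.

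## I. Introduction

An observer with a convergence proof may still be inaccurate under measurement noise. It is therefore natural to keep it as a safeguard and to improve its estimate online. The obstacle is that the quantity to be reduced, the state estimation error, is never measured.

The hybrid multi-observer of [1], which builds on [2], runs the nominal observer together with copies having arbitrary gains. It selects the mode with the smallest discounted cost of output error and correction effort. The scheme is input-to-state stable [1, Theorem 1], and it improves the integral of that cost [1, Theorem 2]. A guarantee for a cost involving the state error is posed as an open question in [1, Sections VII and IX]. The two costs can disagree: we show below that the first may be strictly improved while the state error deteriorates.

We answer this question with a different scheme. It weights the modes, and it scores them against the least favourable error compatible with the data. Let $x$ be the state, $\hat x_1$ the nominal estimate and $\hat x$ the new one.

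- The error $x-\hat x$ is input-to-state stable (Theorem 1). Unlike [1], we need neither a Lyapunov function nor robustness to a perturbation of the output injection.
- Suppose that the nominal error eventually lies in a known set, which may be the whole space, and that the signals are bounded. Then, for a design parameter $\varepsilon>0$ and all $t\ge0$,
$$\int_0^t|x-\hat x|^2+\int_0^t|\hat x-\hat x_1|^2\le\int_0^t|x-\hat x_1|^2+C\varepsilon^2,$$
with $C$ independent of $t$ and $\varepsilon$. The scheme also obtains, up to $O(t^{3/4})$, the improvement certified for the best fixed weights (Theorem 2).
- For error dynamics that are linear up to a bounded remainder, one explicit mode strictly reduces the mean square error under a persistence condition on measured signals (Theorem 3). For linear plants, stable or not, the design needs no bound on the noise.
- Under compactness and convexity assumptions, a finite bank is optimal among all causal estimators, up to any prescribed tolerance, for the worst-case long-run improvement (Theorem 4).

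The price is that the design uses the set of possible disturbances, which [1] does not. Some restriction on that set is unavoidable (Remark 1).

Other redesigns give different guarantees. Suboptimal moving horizon estimation [3] improves a fitting cost relative to an auxiliary observer, and [4] exploits a convex constraint on the state. Regret-optimal filters [5], [6] concern linear systems and allow a regret proportional to the energy of the noise and disturbances. Universal filtering [7] controls the true error when the noise has a known law. The recent work [8] obtains sublinear state-error regret for unknown linear Gaussian systems by querying additional measurements. To our knowledge, guarantees like those of Theorems 2–4 were not available for deterministic noise.

Several ingredients are borrowed. Improving a forecast without knowing the truth, by projection, appears in static form in [9], [10]. See [11] for a related online result with observed outcomes. Learning with bounded loss relative to a baseline goes back to [12], and [13], [14] include switching costs. Lemma 1 is an elementary variant of these potential arguments. Evaluating functionals of an unknown error through an adjoint equation is the dual weighted residual idea [15]. The duality in Theorem 4 follows the pattern of [16], and the bank of linear filters with polynomial readout follows [17].

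**Notation and Preliminaries.** The Euclidean norm is $|\cdot|$, and $\|v\|_{[0,t]}:=\sup_{s\in[0,t]}|v(s)|$. Inputs are measurable and locally bounded. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ and hybrid time domains are as in [18]. We set $\operatorname{sat}(s):=\min\{1,\max\{0,s\}\}$. The projection onto a closed convex set $\mathcal M$ is $\Pi_{\mathcal M}$. Recall that $\mathrm{id}-\Pi_{\mathcal M}$ is 1-Lipschitz and is the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal M)^2$. The function $\tanh$ acts componentwise. Measurable selections are justified by the measurable maximum theorem and Filippov's lemma [19, Chapter 18].

## II. Problem statement

As in [1], the plant and the nominal observer are
$$\dot x=f_p(x,u,v),\qquad y=h(x,w),\tag{1}$$
$$\dot{\hat x}_1=f_o(\hat x_1,u,L_1\tilde y),\qquad \tilde y:=y-h(\hat x_1,0).\tag{2}$$
Here $x,\hat x_1\in\mathbb R^n$, and $f_p,f_o,h$ are continuous. The known input $u$, the disturbance $v$ and the noise $w$ take values in closed sets $\mathcal U$, $\mathcal V\ni0$ and $\mathcal W\ni0$. Let $e_1:=x-\hat x_1$.

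**Assumption 1.** There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions to (1)–(2) satisfy
$$|e_1(t)|\le\beta(|e_1(0)|,t)+\gamma(\|v\|_{[0,t]}+\|w\|_{[0,t]}).$$

**Assumption 2.** There is $\alpha\in\mathcal K_\infty$ such that $|h(x,w)-h(x',0)|\le\alpha(|x-x'|+|w|)$ for all $x,x'\in\mathbb R^n$ and $w\in\mathcal W$.

**Assumption 3.** System (1) is forward complete.

These are implied by Assumptions 1–3 of [1]. We wish to compare the true costs
$$\mathcal J_1(t):=\int_0^t|x-\hat x_1|^2ds,\qquad \mathcal J(t):=\int_0^t|x-\hat x|^2ds .$$

The designer chooses a closed set $\mathcal E\subseteq\mathbb R^n$ containing $0$. A solution *enters $\mathcal E$ at $t_\star$* if $e_1(t)\in\mathcal E$ for all $t\ge t_\star$. The choice $\mathcal E=\mathbb R^n$ is allowed. If $\mathcal V$ and $\mathcal W$ are compact, every solution enters any ball centred at $0$ of radius larger than $\gamma(\max_{\mathcal V}|v|+\max_{\mathcal W}|w|)$. Hence no bound on the initial error needs to be known.

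We call $\omega:=(u,y,\hat x_1)$ the *record*. For almost all $t\ge t_\star$, the pair $(e_1(t),\dot e_1(t))$ lies in the known set $\mathcal Z_0(\omega(t))$, where
$$\mathcal Z_0(\omega):=\big\{\big(e,\ f_p(\hat x_1+e,u,v)-f_o(\hat x_1,u,L_1\tilde y)\big):\ e\in\mathcal E,\ v\in\mathcal V,\ y\in h(\hat x_1+e,\mathcal W)\big\}.\tag{3}$$

The scheme of [1] does not keep $\mathcal J-\mathcal J_1$ bounded above. Take $\dot x=-x$, $y=x+w$ and $w\equiv1$, with modes $\dot{\hat x}_k=-\hat x_k+L_k(y-\hat x_k)$, $L_1=0$, $L_2=1$. In the notation of [1], take $\Lambda_1=1$, $\Lambda_2=0$ and zero initial conditions. Then $x\equiv\hat x_1\equiv0$ and $\hat x_2=(1-\exp(-2t))/2$. Mode 2 has the smaller output error for all $t>0$, so it can remain selected forever, and the cost of [1] is strictly improved. Yet $\mathcal J_1\equiv0$ and $\mathcal J(t)/t\to1/4$.

**Remark 1.** Three limits apply to any scheme.

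(a) If $f_p=f(x,u)+v$ and $y=h_0(x)+w$ with unrestricted $v$ and $w$, then $x=\hat x_1$ is compatible with every record. No improvement can be guaranteed.

(b) An additive constant is needed in general. For $\dot x=0$, $y=x+w$ and $\mathcal W=\mathcal E=\mathbb R$, every constant $x$ is compatible with the record. The difference $\mathcal J_1(t)-\mathcal J(t)$ is affine in $x$, with slope $2\int_0^t(\hat x-\hat x_1)$. It is nonnegative for all $x$ and $t$ only if $\hat x=\hat x_1$ almost everywhere.

(c) The true cost of the best mode cannot always be matched. In (b), let $y\equiv\hat x_1\equiv0$, and let a null-gain mode be $\hat x_2\equiv1$. For $x\equiv0$ and for $x\equiv1$, one mode is exact. Any estimate has $\mathcal J(t)\ge t/4$ in one of the two cases.

## III. Hybrid estimation scheme

The scheme consists of observer (2), $N$ additional modes, their monitoring variables and a rule that selects weights. Its parameters $\mu,\nu,\tau,\varepsilon$ are positive.

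### A. Additional modes

The size of the nominal output error is tracked by
$$\dot\eta_1=-\nu\eta_1+|\tilde y|^2,\qquad\eta_1(0)=0 .$$
Mode $k\in\{2,\dots,N+1\}$ is a pair $(d_k,S_k)$, defined for all $t\ge0$ and computed causally from the record. The *correction* $d_k(t)\in\mathbb R^n$ is measurable and satisfies
$$|d_k|\le\mu(|\tilde y|+\sqrt{\eta_1}).\tag{4}$$
The *storage function* $S_k(t,e)$ is a polynomial in $e\in\mathbb R^n$ with locally absolutely continuous coefficients. It has no sign constraint and need not satisfy any inequality. Either member of the pair may be zero. Define
$$a_k(t,e,p):=\langle e,d_k(t)\rangle-\partial_tS_k(t,e)-\langle\nabla_eS_k(t,e),p\rangle .$$
With $s_k(t):=S_k(t,e_1(t))$, the chain rule gives
$$\langle e_1,d_k\rangle=a_k(t,e_1,\dot e_1)+\dot s_k\quad\text{almost everywhere.}\tag{5}$$
Given weights $\theta\in[0,1]^N$, the estimate is
$$\hat x:=\hat x_1+d,\qquad d:=\sum_k\theta_kd_k .\tag{6}$$

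### B. Monitoring variables

Let $\mathcal Z(t)\supseteq\mathcal Z_0(\omega(t))$ be a known set. Pick a least favourable point
$$(e^\star,p^\star)\in\operatorname*{argmin}_{(e,p)\in\mathcal Z(t)}\sum_k\theta_ka_k(t,e,p),\tag{7}$$
and set $\ell_k:=a_k(t,e^\star,p^\star)$. If $\mathcal Z(t)$ is empty, set $\ell_k:=0$ and read infima and suprema over $\mathcal Z(t)$ as $0$.

We require the minimum to be attained and the $\ell_k$ to be locally integrable. This holds when $\mathcal E,\mathcal V,\mathcal W$ are compact and $\mathcal Z(t)=\mathcal Z_0(\omega(t))$. Indeed, $\mathcal Z_0$ is then locally bounded with closed graph, and the lexicographically smallest minimizer is measurable. Section IV-B gives another case, in which (7) has a closed-form solution.

Let $b_j:=(j+1)^{-1/4}$. For $k\ge2$ and $t\in[j\tau,(j+1)\tau)$, the monitoring variables obey
$$\dot\eta_k=g_k-b_j,\qquad g_k:=\ell_k-\langle d,d_k\rangle,\qquad\eta_k(0)=0 .\tag{8}$$
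A large $\eta_k$ is evidence that more weight on mode $k$ would have reduced the state error.

### C. Selection criterion

Let $\lambda_j:=\varepsilon(j+1)^{-3/4}$. The weights are
$$\theta_k(t):=\operatorname{sat}\big(\lambda_j\eta_k(j\tau)\big)^2,\qquad t\in[j\tau,(j+1)\tau).\tag{9}$$

### D. Hybrid model

To obtain a hybrid system in the sense of [18], add to the state the weights, the counter $j$ and a unit-speed timer, all initialized at zero. The system flows while the timer is in $[0,\tau]$ and jumps when it equals $\tau$. A jump resets the timer, increments $j$ and applies (9). Since the jump times are fixed, we index signals by $t$ alone.

## IV. Design guidelines

### A. Observers with arbitrary gains

Any causal estimate $\hat x_k$ defined for all times can be used, including the modes of [1] and their selected estimate. Let $d_k$ be the projection of $\hat x_k-\hat x_1$ onto the ball defined by (4), and let $S_k=0$. Candidate storage functions $S$ can be added as separate modes $(0,\pm S)$. Rule (9) then tunes the correction and its certificate together.

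### B. The adjoint mode

**Assumption 4.** There are a bounded continuous matrix function $A$, a compact convex set $\mathcal M\ni0$ and $c_r\ge0$ such that
$$f_p(z+e,u,v)-f_p(z,u,0)-A(z,u)e\in\mathcal M,\qquad|f_o(z,u,L_1\tilde y)-f_p(z,u,0)|\le c_r|\tilde y|$$
for all $z$, $\tilde y$, $u\in\mathcal U$, $e\in\mathcal E$ and $v\in\mathcal V$.

The second condition holds for additive output injection. The first holds with $A=0$ whenever $\mathcal E,\mathcal V$ are compact and $f_p$ is globally Lipschitz in $(x,v)$, uniformly in $u$. For $f_p=Ax+\psi(u)+Bv$ with $\mathcal V$ compact and convex, it holds with $\mathcal M=B\mathcal V$ and $\mathcal E=\mathbb R^n$, so that no noise bound is used.

Write $A$ for $A(\hat x_1,u)$, and let $r:=f_o(\hat x_1,u,L_1\tilde y)-f_p(\hat x_1,u,0)$ be the output injection. Take
$$\mathcal Z(t):=\{(e,\ Ae-r+\rho):e\in\mathbb R^n,\ \rho\in\mathcal M\}\supseteq\mathcal Z_0(\omega(t)).$$
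For $\kappa>\nu/2$ and $c>0$, the *adjoint mode* is
$$\dot\chi=\kappa(r-\chi),\quad\chi(0)=0,\qquad q:=\chi-\Pi_{\mathcal M}\chi,\qquad\phi:=\dot q+A^\top q,$$
$$d_2:=c\phi,\qquad S_2(t,e):=c\langle q,e\rangle+\frac{c}{2\kappa}|q|^2 .$$
Here $\dot q$ is the left derivative. Almost everywhere it exists and satisfies $|\dot q|\le\kappa|r-\chi|$, and we set it to zero elsewhere. If $\mathcal M$ is a box, one can use $\dot q_i=\kappa(r_i-\chi_i)$ when $q_i\ne0$, and $\dot q_i=0$ otherwise.

We have $|q|\le|\chi|$, and the Cauchy–Schwarz inequality gives $|\chi|\le c_r\kappa\sqrt{\eta_1/(2\kappa-\nu)}$. So (4) holds for a suitable $\mu$. Moreover $\frac{d}{dt}|q|^2=2\kappa\langle q,r-\chi\rangle$, and therefore
$$a_2(t,e,Ae-r+\rho)=c\langle q,\chi-\rho\rangle=c|q|^2+c\langle q,\Pi_{\mathcal M}\chi-\rho\rangle\ge c|q|^2,\tag{10}$$
with equality at $\rho=\Pi_{\mathcal M}\chi$. The unknown error has cancelled. With this minimizer, the scheme reduces to (9) and
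$$\hat x=\hat x_1+c\theta_2\phi,\qquad\dot\eta_2=c|q|^2-c^2\theta_2|\phi|^2-b_j .$$

### C. The polynomial bank

Let $\mathcal E,\mathcal V,\mathcal W$ be compact and $\mathcal Z(t)=\mathcal Z_0(\omega(t))$. For an integer $M\ge1$, run the filters
$$\dot\xi_m=-m\xi_m+\tanh\omega,\qquad\xi_m(0)=0,\qquad m=1,\dots,M .$$
The *polynomial bank of order $M$* consists of all modes
$$\big(\pm M\sqrt{\eta_1}\,\mathsf m(\xi)\,\mathbf e_i,\ 0\big)\qquad\text{and}\qquad\big(0,\ \pm M\,\mathsf m(\xi,e)\big),$$
where $\mathsf m$ is a monomial of degree at most $M$ and $\mathbf e_i$ is a coordinate vector. The entries of $\xi$ stay in $[-1,1]$, so (4) holds with $\mu=M$.

## V. Stability guarantees

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. There are $\beta_U\in\mathcal{KL}$ and $\gamma_U\in\mathcal K_\infty$, depending only on $\alpha,\beta,\gamma,\nu$ and $N\mu$, such that every solution satisfies
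$$|(e_1,\eta_1,x-\hat x)(t)|\le\beta_U(|e_1(0)|,t)+\gamma_U(\|v\|_{[0,t]}+\|w\|_{[0,t]}).$$

**Proof:** Fix $t$, and let $r_0:=|e_1(0)|$ and $r_1:=\|v\|_{[0,t]}+\|w\|_{[0,t]}$. For $s\le t$, the two assumptions give
$$|\tilde y(s)|\le\beta_1(r_0,s)+\gamma_1(r_1),$$
where $\beta_1:=\alpha\circ(2\beta)$ and $\gamma_1(r):=\alpha(2\gamma(r)+2r)$. Apply Minkowski's inequality to the integral defining $\eta_1$, and split the term in $\beta_1$ at $t/2$. This yields
$$\sqrt{\nu\eta_1(t)}\le\exp(-\nu t/4)\beta_1(r_0,0)+\beta_1(r_0,t/2)+\gamma_1(r_1).$$
By (4) and (6), $|x-\hat x|\le|e_1|+N\mu(|\tilde y|+\sqrt{\eta_1})$. These bounds and Assumption 1 prove the claim. ∎

The proof does not use $\mathcal Z$, so stability survives a wrong choice of the design sets. The variables $\eta_k$, $k\ge2$, are cumulative scores and need not be bounded.

## VI. Properties of the solution domains

**Proposition 1.** Under Assumptions 1 and 3, every maximal solution has the domain $\bigcup_{j\ge0}[j\tau,(j+1)\tau]\times\{j\}$.

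**Proof:** Neither $x$ nor $e_1$ escapes in finite time, so the record and the modes are defined for all times. The weights are constant on each flow interval. There, the right-hand side of (8) is integrable and does not depend on the current $\eta_k$. Each flow therefore lasts until the timer reaches $\tau$. ∎

The dwell time is thus global and chosen by the user, whereas [1, Proposition 3] gives a semiglobal average dwell time.

## VII. Performance improvement

### A. Guarantee on the true cost

For $K\ge1$, we call a solution *$K$-bounded* if, for all $k\ge2$ and almost all $t$,
$$\max\Big\{|s_k|,\ |\dot s_k|,\ \sup_{\mathcal Z(t)}|a_k(t,\cdot)|,\ \Big(|e_1|+\sum_i|d_i|\Big)|d_k|\Big\}\le K .\tag{11}$$
This condition does not involve $\varepsilon$, $\tau$ or the weights, and the scheme does not use $K$.

Under Assumptions 1 and 2, some $K$ exists in the following situation: $\mathcal E,\mathcal V,\mathcal W$ are compact, $\mathcal Z(t)=\mathcal Z_0(\omega(t))$, $x$ and $u$ are bounded, and the coefficients of the $S_k$ are bounded with bounded derivatives. For the adjoint mode, Theorem 3 shows that $x$ and $u$ need not be bounded.

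For fixed weights $\vartheta\in[0,1]^N$, define
$$d_\vartheta:=\sum_k\vartheta_kd_k,\qquad G_\vartheta(t):=2\inf_{(e,p)\in\mathcal Z(t)}\sum_k\vartheta_ka_k(t,e,p)-|d_\vartheta(t)|^2 .$$
By (5), $\int_0^tG_\vartheta$ is, up to a bounded term, a lower bound on the improvement that $\hat x_1+d_\vartheta$ brings over $\hat x_1$. It depends on the record only.

**Theorem 2.** Suppose that Assumptions 1–3 hold. Consider a $K$-bounded solution that enters $\mathcal E$ at $t_\star$, and let
$$C:=N\big(1800K^4\tau(1+\tau)^2+32K^3t_\star^3\big),\qquad R(t):=2K+(2\tau+1/\varepsilon)(1+t/\tau)^{3/4}.$$
Then, for all $t\ge0$,
$$\mathcal J(t)+\int_0^t|\hat x-\hat x_1|^2ds\le\mathcal J_1(t)+C\varepsilon^2 .\tag{12}$$
More generally, for all $t\ge0$ and all $\vartheta\in[0,1]^N$,
$$\mathcal J_1(t)-\mathcal J(t)\ge\int_0^t\big(G_\vartheta+|d-d_\vartheta|^2\big)ds-2R(t)\sum_k\vartheta_k-C\varepsilon^2 .\tag{13}$$

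The monitoring variables do not see the term $\dot s_k$ in (5). The next lemma, proved in Appendix A, shows that rule (9) copes with it.

**Lemma 1.** Along a $K$-bounded solution, for all $k\ge2$, $\vartheta_k\in[0,1]$ and $t\ge0$,
$$\int_0^t\theta_k(g_k+\dot s_k)\,ds\ge\vartheta_k\Big(\int_0^tg_k\,ds-R(t)\Big)-900K^4\tau(1+\tau)^2\varepsilon^2 .$$

**Proof of Theorem 2:** Since $x-\hat x=e_1-d$,
$$|e_1|^2-|x-\hat x|^2=|d|^2+2\langle e_1-d,d\rangle .\tag{14}$$
For almost all $t\ge t_\star$ we have $(e_1,\dot e_1)\in\mathcal Z(t)$. Then (5) and (7) give
$$\langle e_1-d,d\rangle=\sum_k\theta_k\big(a_k(t,e_1,\dot e_1)+\dot s_k-\langle d,d_k\rangle\big)\ge\sum_k\theta_k(g_k+\dot s_k).\tag{15}$$

By (11), $|\langle e_1-d,d_k\rangle|\le K$, $|g_k|\le2K$ and $|\dot s_k|\le K$. So on $[0,t_\star]$ the left-hand side of (15) is at least the right-hand side minus $4K\sum_k\theta_k$. On that interval $\eta_k\le2Kt_\star$, and hence $\theta_k\le4\varepsilon^2K^2t_\star^2$. The integral of the defect is at most $16NK^3t_\star^3\varepsilon^2$.

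Integrating (14) and applying Lemma 1 to each mode, we obtain
$$\mathcal J_1(t)-\mathcal J(t)\ge\int_0^t\Big(|d|^2+2\sum_k\vartheta_kg_k\Big)ds-2R(t)\sum_k\vartheta_k-C\varepsilon^2 .$$
The integrand equals $|d-d_\vartheta|^2+2\sum_k\vartheta_k\ell_k-|d_\vartheta|^2$. All the $\ell_k$ are evaluated at the same point of $\mathcal Z(t)$, so this is at least $|d-d_\vartheta|^2+G_\vartheta$. This proves (13), and $\vartheta=0$ gives (12). ∎

### B. Strict improvement

For the adjoint mode, let $Q(t):=\int_0^t|q|^2ds$ and $F(t):=\int_0^t|\phi|^2ds$. Both are measured.

**Theorem 3.** Suppose that Assumptions 1–4 hold, and use the adjoint mode as the only additional mode. Every solution with bounded $v$ and $w$ that enters $\mathcal E$ is $K$-bounded for some $K$. It satisfies (12) and, for all $t\ge0$,
$$\mathcal J_1(t)-\mathcal J(t)\ge\max_{c'\in[0,c]}\big(2c'Q(t)-c'^2F(t)\big)-2R(t)-C\varepsilon^2 .\tag{16}$$
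In particular, if $\liminf_{t\to\infty}Q(t)/t>0$, then
$$\liminf_{t\to\infty}\frac{\mathcal J_1(t)-\mathcal J(t)}{t}>0 .$$

**Proof:** Assumptions 1 and 2 bound $e_1$ and $\tilde y$. Hence $r,\chi,q,\dot q$ and $\phi$ are bounded, and so is $a_2$ on $\mathcal Z(t)$, by (10). The derivative $\dot e_1$ is bounded on $[0,t_\star]$, and afterwards it lies in $Ae_1-r+\mathcal M$. Thus (11) holds for some $K$.

By (10), the weight $\vartheta_2=c'/c$ gives $G_\vartheta=2c'|q|^2-c'^2|\phi|^2$. So (16) follows from (13). Finally, let $Q_0>0$ be a lower bound on $\liminf Q(t)/t$, and let $F_0>0$ be an upper bound on $\limsup F(t)/t$. With $c'=\min\{c,Q_0/F_0\}$, the lower limit in the statement is at least $c'Q_0$. ∎

### C. Optimal improvement

We now ask how much improvement can be guaranteed at all.

A *class* $\mathcal C$ is a nonempty set of continuous records $\omega=(u,y,\hat x_1)$, defined on $\mathbb R$ and satisfying (2). It must be invariant under time shifts and compact for locally uniform convergence.

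A record on $[0,\infty)$ *approaches* $\mathcal C$ if it is bounded and uniformly continuous, and every locally uniform limit of $\omega(t_i+\cdot)$ with $t_i\to\infty$ lies in $\mathcal C$. Members of $\mathcal C$ approach $\mathcal C$. By the Arzelà–Ascoli theorem, every bounded uniformly continuous record approaches the class formed by its own limits.

An *explanation* of a record is a solution $x$ to (1) on $[0,\infty)$, for some admissible $v$ and $w$, that has input $u$ and output $y$ and satisfies $x(t)-\hat x_1(t)\in\mathcal E$ for all $t\ge0$.

Let $\omega^t:=\omega(t+\cdot)|_{(-\infty,0]}$ be the past at time $t$. A *causal estimator* is any estimate $\hat x_1(t)+D(t,\omega^t)$ with $D$ Borel. It may be tailored to $\mathcal C$, may have infinite memory and need not be stable. The best guaranteed improvement is
$$\Gamma(\mathcal C):=\sup_D\ \inf_{\omega,\,x}\ \liminf_{t\to\infty}\frac1t\int_0^t\Big(|x-\hat x_1|^2-|x-\hat x_1-D(s,\omega^s)|^2\Big)ds,$$
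where $\omega$ ranges over $\mathcal C$ and $x$ over its explanations.

**Theorem 4.** Suppose that Assumptions 1–3 hold, that $\mathcal E,\mathcal V,\mathcal W$ are compact, and that $f_p(x,u,\mathcal V)$ is convex for all $x$ and $u$. Let $\mathcal C$ be a class in which some record has an explanation, and let $\nu,\delta>0$. Then there is $M_0$ with the following property. For the polynomial bank of any order $M\ge M_0$ and any $\varepsilon,\tau>0$, every solution that enters $\mathcal E$ and whose record approaches $\mathcal C$ satisfies (12) and
$$\liminf_{t\to\infty}\frac{\mathcal J_1(t)-\mathcal J(t)}{t}\ge\Gamma(\mathcal C)-\delta .$$

The proof is in Appendix B. The scheme depends on $\mathcal C$ only through the required order, and Theorems 1 and 2 continue to apply outside the class. Requiring input-to-state stability, inequality (12) and finite dimension thus costs arbitrarily little in guaranteed long-run improvement.

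For linear plants, the adjoint mode alone gives a strict improvement whenever any estimator can guarantee one.

**Corollary 1.** Let $f_p=Ax+\psi(u)+Bv$, $f_o=A\hat x_1+\psi(u)+L_1\tilde y$ and $h=h_0(x)+w$. Let $\mathcal V$ be compact and convex, and let $\mathcal W$ and $\mathcal E$ be the whole spaces. Suppose that Assumptions 1 and 2 hold, and let $\mathcal C$ be a class.

(i) If some record in $\mathcal C$ satisfies $L_1\tilde y(t)\in B\mathcal V$ for all $t$, then $\Gamma(\mathcal C)=0$.

(ii) Otherwise, use the adjoint mode with $\mathcal M=B\mathcal V$ and $\kappa$ large enough. There is $\delta>0$ such that $\liminf_{t\to\infty}(\mathcal J_1(t)-\mathcal J(t))/t\ge\delta$ for every solution with bounded $w$ whose record approaches $\mathcal C$.

**Proof:** In case (i), $x=\hat x_1$ explains that record, so no estimator gains on it.

In case (ii), consider the sets $\{\omega:\int_{-T}^T\operatorname{dist}(r,\mathcal M)^2>1/T\}$ for $T=1,2,\dots$ They are open, increasing, and cover $\mathcal C$. By compactness, one of them contains $\mathcal C$. Along a record approaching $\mathcal C$, the same inequality then holds on $[t-T,t+T]$ for all large $t$. The lower mean of $\operatorname{dist}(r,\mathcal M)^2$ is thus at least $1/(2T^2)$.

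The class is uniformly bounded and equicontinuous. So for large $\kappa$, all records approaching it satisfy $\limsup|\chi-r|\le1/(4T)$. Since $|q|\ge\operatorname{dist}(r,\mathcal M)-|\chi-r|$, we can take $Q_0=1/(16T^2)$ in the proof of Theorem 3. Also $\limsup|r(t)|\le\max_{\mathcal C}|r(0)|$, so $F_0$ can be chosen independently of the solution. ∎

## VIII. Case studies

### A. An unstable scalar plant

Let $\dot x=x$, $y=x+w$ and $\dot{\hat x}_1=\hat x_1+L_1\tilde y$, with $L_1>1$. The transfer function from $y$ to $\hat x_1$ is $T_1(s)=L_1/(s+L_1-1)$.

Any convergent linear time-invariant observer has a stable rational transfer function $T$ with $T(1)=1$. If $|T|\le|T_1|$ on the imaginary axis, the maximum principle applied to $T/T_1$ gives $T=T_1$. Every other such observer is therefore worse than the nominal one for some sinusoidal noise.

In contrast, the adjoint mode with $\mathcal M=\{0\}$ strictly reduces the mean square error for *every* bounded noise such that $\liminf\mathcal J_1(t)/t>0$. To see this, note that $q=\chi$ and that the bounded signal $z:=e_1+\chi/\kappa$ obeys $\dot z=z-(1+1/\kappa)\chi$. Hence
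$$\tfrac{d}{dt}z^2\ge z^2-(1+1/\kappa)^2\chi^2,\qquad\text{so}\qquad\int_0^tz^2\le(1+1/\kappa)^2Q(t)+O(1).$$
It follows that $\mathcal J_1(t)=O(Q(t)+1)$, and Theorem 3 applies.

### B. Van der Pol oscillator

We take the plant and observer of [1, Section VIII-A]:
$$\dot x_a=x_b,\qquad\dot x_b=\varphi(x),\qquad y=x_a+w,\qquad L_1=(600,\ 80000)^\top,$$
where $\varphi$ is the Van der Pol nonlinearity saturated at $\pm10$. Assumption 4 holds with $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $\mathcal M=\{0\}\times[-20,20]$ and $\mathcal E=\mathbb R^2$. To allow a calculation by hand, we replace the random noise of [1] by $w=0.1\sin\varpi t$ with $\varpi=200\sqrt2$.

Let $\rho:=\varphi(x)-\varphi(\hat x_1)$ and $p_c(s):=(s+200)(s+400)$. Up to decaying transients,
$$p_c\,\tilde y=s^2w+\rho,\qquad p_c\,e_{1,a}=\rho-(600s+80000)w,\qquad p_c\,e_{1,b}=(s+600)\rho-80000\,s\,w .$$
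Thus $e_1$ is bounded, which is all that the proofs of Theorems 2 and 3 use from Assumption 1.

The noise contributes root mean square (RMS) values of $1/30$, less than $0.079$ and less than $9.43$ to $\tilde y$, $e_{1,a}$ and $e_{1,b}$, respectively. Since $|\rho|\le20$, the $L^1$ norms of the impulse responses bound the contributions of $\rho$ to $\tilde y$, $\dot{\tilde y}$, $e_{1,a}$ and $e_{1,b}$ by $2.5\cdot10^{-4}$, $0.05$, $2.5\cdot10^{-4}$ and $0.15$. Hence $\limsup\mathcal J_1(t)/t\le91.8$.

Choose $\kappa=10\varpi$, $\nu=1$ and $c=1.2\cdot10^{-5}$. After filtering, the sinusoid in $\tilde y$ has RMS value $r_0=1/(3\sqrt{101})$. Using $|q_b|\ge|\chi_b|-20$ and $|\phi|\le|\dot\chi|+|\chi_a|$, we get
$$\liminf\sqrt{Q(t)/t}\ge80000\,(r_0-2.5\cdot10^{-4})-20>2613,$$
$$\limsup\sqrt{F(t)/t}\le|L_1|(\varpi r_0+0.05)+21<754600 .$$
With $c'=c$, inequality (16) gives $\liminf(\mathcal J_1(t)-\mathcal J(t))/t>81.8$. One additional mode provably removes at least 89% of the long-run mean square state error.

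## IX. Conclusion

A multi-observer can preserve input-to-state stability and give guarantees on the true quadratic estimation cost, provided the signals are bounded and the uncertainty sets used in the design are valid. Under a persistence condition, an explicit mode makes the improvement strict. Under compactness and convexity, a polynomial bank approaches the best improvement that can be guaranteed causally.

These guarantees concern integral costs, and we do not claim a smaller pointwise error or stability gain. We have not optimized the exponent $3/4$. Theorem 4 gives no bound on $M_0$, and (7) may be nonconvex. Quantitative and computationally efficient versions of that theorem remain open.

## Appendix

### A. Proof of Lemma 1

We drop the index $k$. Let $\zeta:=\eta+s-s(0)$ and $H:=3K(1+\tau)$. On $[j\tau,(j+1)\tau)$ we have $\dot\zeta=g+\dot s-b_j$. Since $|g|\le2K$ and $b_j\le1\le K$,
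$$|\dot\zeta|\le4K,\qquad|\zeta(t)-\eta(j\tau)|\le3K\tau+2K\le H .$$
Put $\tilde\theta:=\operatorname{sat}(\lambda_j\zeta)^2$. As $\operatorname{sat}$ is 1-Lipschitz, $|\tilde\theta-\theta|\le2\lambda_jH\sqrt\theta+\lambda_j^2H^2$. Therefore
$$\begin{aligned}\theta(g+\dot s)=\theta\dot\zeta+b_j\theta&\ge\tilde\theta\dot\zeta+b_j\theta-8K\lambda_jH\sqrt\theta-4K\lambda_j^2H^2\\&\ge\tilde\theta\dot\zeta-20K^2H^2\lambda_j^2/b_j ,\end{aligned}$$
where we minimized over $\sqrt\theta$. Now $\sum_j\lambda_j^2/b_j=\varepsilon^2\sum_{i\ge1}i^{-5/4}\le5\varepsilon^2$. So the subtracted term has integral at most $900K^4\tau(1+\tau)^2\varepsilon^2$.

Define $\Phi_j(z):=\int_0^z\operatorname{sat}(\lambda_jz')^2dz'$. Then $\Phi_{j+1}\le\Phi_j$ and $\Phi_j(z)\ge\max\{0,z-1/\lambda_j\}$. On the $j$-th interval, $\tilde\theta\dot\zeta=\frac{d}{dt}\Phi_j(\zeta)$. Summing over the intervals and using $\zeta(0)=0$, we get, for $t$ in the $j$-th interval,
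$$\int_0^t\tilde\theta\dot\zeta\ge\Phi_j(\zeta(t))\ge\vartheta\big(\zeta(t)-1/\lambda_j\big).$$
Finally, $\zeta(t)\ge\int_0^tg-\frac43\tau(j+1)^{3/4}-2K$ and $j+1\le1+t/\tau$. Hence $\zeta(t)-1/\lambda_j\ge\int_0^tg-R(t)$. ∎

### B. Proof of Theorem 4

We use two published results.

*Minimax theorem* [20]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $f:X\times Y\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_X\sup_Yf=\sup_Y\min_Xf$.

*Superposition principle* (the stationary case of [21, Theorem 7.1]). Let $\pi_0$ be a Borel probability measure on $\mathbb R^\infty$, and let $\mathbf b$ be a Borel vector field whose coordinates are each bounded. Suppose that $\int\langle\nabla f,\mathbf b\rangle d\pi_0=0$ for every bounded $C^1$ function $f$ of finitely many coordinates with bounded gradient. Then there is a random path $X$ on $[0,1]$, with absolutely continuous coordinates, that solves $\dot X=\mathbf b(X)$ almost everywhere and has law $\pi_0$ at each time.

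*Step 1: a dual problem.* Let $\mathcal P:=\{\omega^0:\omega\in\mathcal C\}$ be the compact metric space of pasts. By compactness and shift invariance, all records in $\mathcal C$ take values in one compact set. For a bounded continuous past $\omega$, define
$$\bar\xi_m(\omega):=\int_{-\infty}^0\exp(ms)\tanh\omega(s)\,ds\quad(m\ge1),\qquad\bar\eta(\omega):=\int_{-\infty}^0\exp(\nu s)|\tilde y(s)|^2ds .$$
These functions are continuous on $\mathcal P$.

The sequence $\bar\xi(\omega)$ determines $\omega$. Indeed, the substitution $z=\exp(s)$ turns it into the moment sequence of a bounded function on $(0,1]$. So $\bar\xi$ is a homeomorphism from $\mathcal P$ onto its image. By the Stone–Weierstrass theorem, polynomials in $\bar\xi$ are dense in the continuous functions on $\mathcal P$.

The set $\mathcal Y:=\{(\omega,e,p):\omega\in\mathcal P,\ (e,p)\in\mathcal Z_0(\omega(0))\}$ is compact and nonempty. Let $P(\xi)$ be an $\mathbb R^n$-valued polynomial and $S(\xi,e)$ a real polynomial, each in finitely many variables. Evaluating them at $\xi=\bar\xi(\omega)$, define on $\mathcal Y$
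$$\mathcal LS:=\sum_m\langle\nabla_{\xi_m}S,\ \tanh\omega(0)-m\bar\xi_m\rangle+\langle\nabla_eS,p\rangle,$$
$$\Psi_{P,S}:=2\sqrt{\bar\eta}\,\langle e,P\rangle-\bar\eta|P|^2-2\mathcal LS,\qquad\Delta:=\sup_{P,S}\min_{\mathcal Y}\Psi_{P,S}.$$
Steps 2–4 show that $\Gamma(\mathcal C)\le\Delta$. We may assume that $\Delta<\infty$.

*Step 2: a least favourable measure.* Apply the minimax theorem to $\int\Psi_{P,S}\,d\pi$, where $\pi$ ranges over the probability measures on $\mathcal Y$ with the weak topology. We obtain $\pi$ such that $\int\Psi_{P,S}\,d\pi\le\Delta$ for all $(P,S)$. Multiplying $S$ by arbitrary scalars shows that
$$\int\mathcal LS\,d\pi=0\quad\text{for all polynomials }S.\tag{17}$$

Let $\bar e(\omega):=\mathbb E_\pi[e\mid\omega]$. The functions $\sqrt{\bar\eta}P$ are dense in the space of $L^2(\pi)$ functions of $\omega$ that vanish where $\bar\eta=0$. Indeed, if such a function $f$ is orthogonal to all of them, then $\sqrt{\bar\eta}f$ is orthogonal to all continuous functions, and so $f=0$. Letting $\sqrt{\bar\eta}P$ tend to $\bar e\,\mathbf 1_{\{\bar\eta>0\}}$, we obtain
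$$\int_{\{\bar\eta>0\}}|\bar e|^2d\pi\le\Delta .\tag{18}$$

*Step 3: a random record with an explanation.* Let $\bar p(\omega,e)$ be a bounded Borel version of $\mathbb E_\pi[p\mid\omega,e]$. Since $f_p(x,u,\mathcal V)$ is compact and convex, $(e,\bar p)\in\mathcal Z_0(\omega(0))$ holds $\pi$-almost surely.

Let $\pi_0$ be the law of $(\bar\xi(\omega),e)$. On the compact set $\bar\xi(\mathcal P)\times\mathcal E$, define
$$\mathbf b(\xi,e):=\big((\tanh\omega(0)-m\xi_m)_{m\ge1},\ \bar p(\omega,e)\big),\qquad\omega=\bar\xi^{-1}(\xi),$$
and set $\mathbf b:=0$ elsewhere. Polynomials are $C^1$-dense on compact cubes, so (17) gives the hypothesis of the superposition principle. The resulting path has the same law at both endpoints. We can thus concatenate copies of it, each conditioned on its starting point. This gives a random solution $(\xi(t),e(t))$ on $[0,\infty)$ with law $\pi_0$ at every time. By continuity, it almost surely stays in $\bar\xi(\mathcal P)\times\mathcal E$.

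Put $\omega_t:=\bar\xi^{-1}(\xi(t))\in\mathcal P$. Define a bounded continuous function by $\omega(t):=\omega_0(t)$ for $t\le0$ and $\omega(t):=\omega_t(0)$ for $t\ge0$. Solving $\dot\xi_m=-m\xi_m+\tanh\omega(t)$ gives $\xi(t)=\bar\xi(\omega^t)$. By injectivity, $\omega^t=\omega_t\in\mathcal P$ for all $t\ge0$. Since $\mathcal C$ is shift invariant and closed, $\omega\in\mathcal C$.

By Fubini's theorem, almost surely $(e(t),\dot e(t))\in\mathcal Z_0(\omega(t))$ for almost all $t$. Filippov's lemma provides measurable $v$ and $w$ for which $x:=\hat x_1+e$ is an explanation of $\omega$. At each time, $(\omega^t,e(t))$ has the law of $(\omega,e)$ under $\pi$.

*Step 4: no causal estimator exceeds $\Delta$.* The events $\{\bar\eta(\omega^t)=0\}$ decrease with $t$ and all have the same probability. Each of them therefore coincides almost surely with the event $\{\tilde y\equiv0\}$.

Assumption 1, applied with constant $u$, $v=w=0$ and $e_1(0)=0$, shows that $f_o(z,u,0)=f_p(z,u,0)$. So on $\{\tilde y\equiv0\}$, the trajectory $x=\hat x_1$ with $v=w=0$ is also an explanation. Let $\tilde e:=0$ on this event and $\tilde e:=e$ elsewhere. Then $\hat x_1+\tilde e$ is almost surely an explanation, and
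$$\mathbb E[\tilde e(t)\mid\omega^t]=\bar e(\omega^t)\,\mathbf 1_{\{\bar\eta(\omega^t)>0\}} .$$

Let $D$ define a causal estimator. Projecting $D$ onto a ball containing $\mathcal E$ can only increase its gain, so we may assume that it is bounded. By (18), for every $t$,
$$\mathbb E\big[|\tilde e|^2-|\tilde e-D|^2\big]=\mathbb E\big[2\langle\mathbb E[\tilde e\mid\omega^t],D\rangle-|D|^2\big]\le\mathbb E\big|\mathbb E[\tilde e\mid\omega^t]\big|^2\le\Delta .$$
By Fatou's lemma, the lower limit of the time-averaged gain has expectation at most $\Delta$. It is therefore at most $\Delta$ for some record and explanation. Hence $\Gamma(\mathcal C)\le\Delta$.

*Step 5: the scheme attains the bound.* We have $\Gamma(\mathcal C)\le\max_{\mathcal E}|e|^2<\infty$. Choose $(P,S)$ with $\min_{\mathcal Y}\Psi_{P,S}\ge\Gamma(\mathcal C)-\delta$. Let $M_0$ exceed their degrees, the filter indices they involve and the absolute values of their coefficients. For $M\ge M_0$, there is $\vartheta\in[0,1]^N$ such that
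$$d_\vartheta=\sqrt{\eta_1}P(\xi),\qquad\sum_k\vartheta_kS_k=S(\xi,e).$$

Consider a solution as in the statement. Its record and $e_1$ are bounded, so $x$ and $u$ are bounded. So are $\xi$ and $\dot\xi$. The solution is thus $K$-bounded for some $K$, and Theorem 2 applies.

Take any $t_i\to\infty$. For large $i$, let $(e^i,p^i)\in\mathcal Z_0(\omega(t_i))$ attain the infimum defining $G_\vartheta(t_i)$. Along a subsequence, $\omega(t_i+\cdot)$ converges to a record of $\mathcal C$, whose past at time $0$ we call $\omega_\infty$, and $(e^i,p^i)$ converges to some $(e,p)$. Since $\mathcal Z_0$ has a closed graph, $(\omega_\infty,e,p)\in\mathcal Y$. By dominated convergence, $\xi_m(t_i)\to\bar\xi_m(\omega_\infty)$ and $\eta_1(t_i)\to\bar\eta(\omega_\infty)$. Consequently, along this subsequence,
$$G_\vartheta(t_i)\to\Psi_{P,S}(\omega_\infty,e,p)\ge\Gamma(\mathcal C)-\delta .$$
Thus $\liminf_{t\to\infty}G_\vartheta(t)\ge\Gamma(\mathcal C)-\delta$. Dividing (13) by $t$ and letting $t\to\infty$ completes the proof. ∎
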